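# The Rate Cost of Efficient Compression in Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the Information Bottleneck with a task index at the decoder, which Vera, Rey Vega and Piantanida proposed as a model of multi-task learning. We ask how much rate a polynomial-time algorithm needs in order to come within $\Delta$ bits of the relevance of the best representation of rate $R$. With $M$ labels, and assuming $\mathrm P\ne\mathrm{NP}$, the answer is $M^{R/\Delta-1}$ bits, up to explicit factors that are of lower order when either $M$ or $R/\Delta$ grows. For binary labels it is $2^{R/\Delta}$, up to polynomial factors. First, we show that this rate is attained, for any number of inputs and tasks, by an algorithm that adds one binary feature at a time. Then, we prove a matching converse. The converse also shows that the relevance-rate function is NP-hard to approximate within any constant factor, and that an almost maximal relevance-rate region cannot be told efficiently from an almost trivial one.

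## I. Introduction

A representation shared by several learning tasks should be compact, and it should retain what each task needs. Vera, Rey Vega and Piantanida [1] model this tradeoff as source coding with side information. An encoder maps the data $X$ to a feature $U$. A decoder that knows the task $Z$ then predicts the label $Y$. The complexity of the feature is its rate $I(U;X|Z)$, and its usefulness is its relevance $I(U;Y|Z)$.

The optimization is not convex, and the algorithm of [1] is proved to reach the optimum only from a suitable initial condition. A practitioner who cannot find the optimum has a simple remedy, which is to allow more rate. Since the rate is also the regularizer, it matters how much more is needed. One might hope that a constant factor suffices, or fear that the rate must grow with the number of inputs and tasks. We show that the necessary rate is independent of both numbers, and exponential in the optimal rate.

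### A. Related work

The Information Bottleneck (IB) is due to Tishby *et al.* [2]. The closest result to ours is that of Bruno and Vaccaro [3]. They prove that the IB without side information is NP-hard, and remains so within additive error $1/(144|\mathcal X|^{3/2})$. That error vanishes as the alphabet grows. Cicalese *et al.* [4] prove APX-hardness for the related problem of clustering with a prescribed number of clusters.

Hirche and Winter [5] bound the size of a near-optimal single-task representation in terms of the label alphabet and the accuracy. Multi-task bottlenecks in which all tasks have the same input distribution are studied by Stiles and Wornell [6] and by Tang *et al.* [7]. We know of no earlier work on the extra rate that computation requires in the model of [1].

Our tools come from several places. The algorithm follows the refinement procedure of Frieze and Kannan [8], with the rounding of Alon and Naor [9]. We compare losses under true and simulated labels, as Gopalan *et al.* [10] do. The analysis uses one-shot binning in the style of Braverman and Rao [11] and Li and Anantharam [12]. Exponential relations between discrepancy and communication or information are familiar in communication complexity [13], [14].

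The converse follows the long-code template of Khot *et al.* [15] and uses the noise stability theorem of Mossel *et al.* [16]. It starts from the 2-to-1 Games Theorem [17]–[19], so it needs no conjecture beyond $\mathrm P\neq\mathrm{NP}$. Games of this kind were combined with noise stability, for graph coloring, in [20].

### B. Our contribution

We define the efficient rate and bound it from both sides (Theorem 1). The upper bound comes from one nested sequence of binary features that competes with all encoders simultaneously (Theorem 2). The lower bound comes from sources in which either about $\log(bM)$ bits nearly determine the label, or each bit of rate buys only $O(1/b)$ bits of relevance (Theorem 3). Here $b$ is an arbitrarily large constant.

Section II gives the definitions, the results and the algorithm. Section III analyzes the algorithm, Section IV proves the converse, and Section V concludes. The two main lemmas are proved in the Appendices.

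## II. Problem Definition and Main Result

### A. Notation and conventions

Alphabets are finite, logarithms are in base 2, and $[n]=\{1,\dots,n\}$. We write $M=|\mathcal Y|\ge2$ and $m=\log M$. Conditional pmfs are chosen arbitrarily on events of probability zero. Algorithms read $P_{XYZ}$ and return $P_{U|X}$ as tables of rational numbers. Every encoder satisfies the Markov chain $U-X-(Y,Z)$, so that

$$I(U;X|Z)=I(U;Y|Z)+I(U;X|YZ).\tag{1}$$

### B. The efficient rate

As in [1], the relevance-rate function and its supporting values are

$$L(R)=\max_{I(U;X|Z)\le R}I(U;Y|Z),\qquad V_\lambda=\max_{R\ge0}\ \big[\lambda L(R)-(1-\lambda)R\big].$$

The function $L$ is nondecreasing and concave [1, Lemma 1], and $0\le L(R)\le\min\{R,m\}$.

**Definition 1 (Efficient rate).** $R_{\rm eff}(R,\Delta,M)$ is the infimum of the numbers $R'$ with the following property. Some deterministic polynomial-time algorithm returns, for every source with $M$ labels, an encoder such that

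$$I(U;X|Z)\le R',\qquad I(U;Y|Z)\ge L(R)-\Delta .$$

The algorithm and its polynomial may depend on $R,\Delta,M,R'$. The alphabets $\mathcal X$ and $\mathcal Z$ are unrestricted.

If $\Delta\ge\min\{R,m\}$, a constant encoder gives $R_{\rm eff}=0$. Our main result covers all other positive $\Delta$.

**Theorem 1.** *Let $0<\Delta<\min\{R,m\}$, and put*

$$\beta=\frac R\Delta,\qquad \theta=\frac\Delta m,\qquad \Xi=\frac{\beta m}{\theta(1-\theta)} .$$

*There are absolute constants $c_1,c_2>0$ such that*

$$c_1\,\Xi^{-6}\ \le\ \frac{1+R_{\rm eff}(R,\Delta,M)}{M^{\beta-1}}\ \le\ c_2\,\Xi^{8}\min\{M,(12\,\Xi)^{\beta}\}.$$

*The upper bound is unconditional. The lower bound holds unless $\mathrm P=\mathrm{NP}$.*

For binary labels and $\Delta\le1/2$, this gives

$$\log(1+R_{\rm eff})=\frac R\Delta+O\Big(\log\frac{R+1}{\Delta}\Big).$$

For fixed $R>\Delta$ and $M\to\infty$, it gives

$$\log(1+R_{\rm eff})=\Big(\frac R\Delta-1\Big)\log M+O(\log\log M).$$

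### C. An iterative refinement algorithm

For a real array $D(x,y,z)$, define

$$\|D\|=\max_{g:\mathcal X\to\{\pm1\}}\ \sum_{y,z}\Big|\sum_x g(x)D(x,y,z)\Big| .$$

This is the $\infty\to1$ norm of $D$, viewed as a matrix with rows $x$ and columns $(y,z)$.

**Fact 1 (Alon and Naor [9]).** *There are an absolute constant $\alpha>0$ and a deterministic polynomial-time algorithm which, given a rational $D$, finds a function $g$ whose value in this maximization is at least $\alpha\|D\|$.*

---

**ALGORITHM 1:** One binary feature per stage.

**Input:** $P_{XYZ}$ and a number of stages $N$.

Let $u_0$ be constant, and write $U_n=u_n(X)$. For $n=0,\dots,N-1$:

1. Compute $\tilde P_n(x,y,z)=P_{XZ}(x,z)\,P_{Y|U_nZ}(y|u_n(x),z)$ and $D_n=P_{XYZ}-\tilde P_n$.
2. Apply Fact 1 to $D_n$ to obtain $g_n$.
3. Set $u_{n+1}(x)=(u_n(x),g_n(x))$.

**Output:** the encoder $u_N$.

---

The output has rate at most $N$. Each entry of $D_n$ is obtained from sums of input entries by a fixed number of arithmetic operations. Hence the running time is polynomial in $N$ and the input size. As in the hierarchical classifier of [1], earlier features serve as side information for later ones.

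For an encoder $U$ and $\epsilon\in(0,1/2]$, put

$$B=\log(M/\epsilon),\qquad \omega(U)=\min\{\,m\,I(U;X|Z),\ B\,I(U;X|YZ)\,\}.$$

**Theorem 2.** *Let $k>0$, $\epsilon\in(0,1/2]$ and $N\ge2\alpha^{-2}\epsilon^{-7}m\,2^k$. For every encoder $U$,*

$$I(U_N;Y|Z)\ \ge\ I(U;Y|Z)-\frac{\omega(U)}k-6\epsilon m .$$

**Remark 1.** With $k=m\lambda/(1-\lambda)$, the relevance of $U_N$ is at least $V_\lambda/\lambda-6\epsilon m$. The quantity $V_\lambda/\lambda$ is the intercept of the supporting line in [1, Fig. 3].

### D. Limits of efficient algorithms

**Theorem 3.** *Fix integers $M,b\ge2$ and $\epsilon\in(0,1)$. For sources with $M$ labels, it is NP-hard to distinguish between the following cases:*

- *(a) $L\big(\log(28\,bM/\epsilon^2)\big)\ge(1-\epsilon)m$;*
- *(b) $L(R)\le\dfrac{112\,(R+1)}{b\,\epsilon^2}$ for all $R\ge0$.*

**Corollary 1.**

1. *For every fixed $R>0$ and $M\ge2$, it is NP-hard to approximate $L(R)$ within any constant factor.*
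2. *For every $\eta\in(0,1)$ there is an $M$ for which it is NP-hard to distinguish*
$$L(R)\ge(1-\eta)\min\{R,m\}\ \ \forall R\qquad\text{from}\qquad L(R)\le\eta(R+1)\ \ \forall R.$$

*Proof.* Let $R_0=\log(28bM/\epsilon^2)$. In case (a), concavity gives $L(R)\ge(1-\epsilon)m\min\{1,R/R_0\}$.

For the first claim, take $\epsilon=1/2$ and let $b$ grow. The two cases give $L(R)=\Omega(1/\log b)$ and $L(R)=O(1/b)$.

For the second, take $\epsilon=\eta/2$ and $b\ge112/(\eta\epsilon^2)$. Then take $M$ so large that $R_0\le(1+\epsilon)m$. ∎

For $1/2<\lambda\le1-\eta$, the two cases of the second claim give $V_\lambda\ge(2\lambda-1-\eta)m$ and $V_\lambda\le\eta$. No source has $V_\lambda>(2\lambda-1)m$, and a constant encoder has objective value zero. So, unless $\mathrm P=\mathrm{NP}$, no polynomial-time method can always beat the constant encoder by $2\eta$ bits, even when the optimum is nearly as large as possible. This applies to the iteration of [1] with any efficiently computed initial conditions. It is consistent with the convergence theorem there, which assumes a favorable start.

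## III. Algorithm Analysis

### A. Progress in one stage

The next lemma says that the residual $D_n$ is large whenever some compact encoder predicts better than $U_n$.

**Lemma 1.** *Let $k>0$, $\epsilon\in(0,1/2]$ and $K=\lceil2^k\epsilon^{-4}\rceil$. For every encoder $U$ and every $n$,*

$$H(Y|U_nZ)-H(Y|UZ)\ \le\ \frac{\omega(U)}k+5\epsilon m+B\sqrt{K/2}\ \|D_n\| .$$

*Proof.* See Appendix A. ∎

A large residual in turn yields a useful bit.

**Lemma 2.** $H(Y|U_nZ)-H(Y|U_{n+1}Z)\ge\alpha^2\|D_n\|^2/2$.

*Proof.* The left side equals $I(g_n(X);Y|U_nZ)$. This is the relative entropy between the laws of $(g_n(X),U_n,Y,Z)$ under $P_{XYZ}$ and under $\tilde P_n$. The $\ell_1$ distance between these laws is at least

$$\sum_{y,z}\Big|\sum_xg_n(x)D_n(x,y,z)\Big|\ge\alpha\|D_n\|.$$

Pinsker's inequality completes the proof. ∎

### B. Convergence analysis

We will repeatedly use the following inequalities, valid for $m\ge1$ and $\epsilon\le1/2$:

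$$B\le m\log(2/\epsilon)\le m/\epsilon .\tag{2}$$

*Proof of Theorem 2.* Put

$$\gamma_n=H(Y|U_nZ)-H(Y|UZ)-\omega(U)/k-5\epsilon m .$$

We must show that $\gamma_N\le\epsilon m$. The sequence is nonincreasing, so we may assume that $\gamma_0,\dots,\gamma_N$ are positive. Lemmas 1 and 2 give $\gamma_n-\gamma_{n+1}\ge\alpha^2\gamma_n^2/(B^2K)$. Therefore

$$\frac1{\gamma_{n+1}}-\frac1{\gamma_n}\ \ge\ \frac{\gamma_n-\gamma_{n+1}}{\gamma_n^2}\ \ge\ \frac{\alpha^2}{B^2K}.$$

Summing over $n$, and using (2) and $K\le2^{k+1}\epsilon^{-4}$, we obtain

$$\gamma_N\le\frac{B^2K}{\alpha^2N}\le\frac{2m^22^k}{\alpha^2\epsilon^6N}\le\epsilon m. \qquad ∎$$

### C. Proof of the upper bound in Theorem 1

Choose

$$\epsilon=\frac1{12\,\Xi},\qquad k=\Big(1+\frac1{\beta m}\Big)\min\{\beta m,(\beta-1)B\},$$

and run Algorithm 1 with $N=\lceil2\alpha^{-2}\epsilon^{-7}m2^k\rceil$.

If $L(R)\le\Delta$, any output has enough relevance. Otherwise, let $U$ attain $L(R)$. By (1), $I(U;X|YZ)\le R-\Delta=(\beta-1)\Delta$. Hence $\omega(U)\le\Delta\min\{\beta m,(\beta-1)B\}$, and Theorem 2 gives

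$$L(R)-I(U_N;Y|Z)\ \le\ \Delta-\frac{\Delta}{\beta m+1}+6\epsilon m\ \le\ \Delta-\frac{\theta}{2\beta}+\frac{\theta(1-\theta)}{2\beta}\ \le\ \Delta .$$

It remains to bound $N$. We have $k\le\beta m+1$. By (2), we also have $k\le(\beta-1)B+\log(2/\epsilon)$. Thus

$$2^k\le2M^{\beta-1}\min\{M,\epsilon^{-\beta}\}.$$

Since $m\le\Xi$ and $R_{\rm eff}\le N$, the bound follows. ∎

## IV. Converse Analysis

### A. Construction of the source

A *2-to-1 game* consists of vertex sets $\mathcal V,\mathcal W$, alphabets $\Sigma,\Gamma$, and a rational distribution on edges $(V,W,\pi)$. Here $V\in\mathcal V$, $W\in\mathcal W$, and $\pi:\Sigma\to\Gamma$ takes each value at most twice. An assignment $\sigma$ maps $\mathcal V$ to $\Sigma$ and $\mathcal W$ to $\Gamma$. The *value* of the game is $\max_\sigma\Pr[\pi(\sigma(V))=\sigma(W)]$.

**Fact 2 (2-to-1 Games Theorem [17]–[19]).** *For every $\delta>0$ there are alphabets $\Sigma,\Gamma$ for which it is NP-hard to distinguish games of value at least $1-\delta$ from games of value at most $\delta$.*

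Given $M,b,\epsilon$, put

$$q=bM,\qquad \rho=\frac{M-1}{q-1}\le\frac1b,\qquad J=\Big\lceil\frac{27}{\epsilon^2}\Big\rceil\le\frac{28}{\epsilon^2},\qquad \Gamma'=\Gamma\times[J].$$

A *coloring* is a map $[q]\to[M]$ that takes each value exactly $b$ times. We generate the source from the game as follows.

1. Draw independently an edge $(V,W,\pi)$, a uniform tag function $\kappa:\Sigma\to[J]$, a uniform label $Y\in[M]$, and a uniform coloring $\Phi_j$ for each $j\in\Gamma'$.
2. Independently for each $j\in\Gamma'$, draw $C_j$ uniformly from $\Phi_j^{-1}(Y)$.
3. Put $\pi'(i)=(\pi(i),\kappa(i))$. Call $i\in\Sigma$ *linked* if no other element has the same image under $\pi'$. For linked $i$, set $A_i=C_{\pi'(i)}$. Draw the other $A_i$ independently and uniformly from $[q]$.
4. Set $X=(V,\kappa,A)$ and $Z_0=(W,\Phi)$.
5. Independently, let $Z$ be an erasure symbol with probability $1/J$, and let $Z=Z_0$ otherwise.

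For fixed $M,b,\epsilon,\Sigma,\Gamma$, the table $P_{XYZ}$ can be computed in polynomial time.

The input thus holds many symbols, each having color $Y$ under one of the colorings of the task. A good assignment tells the encoder which symbol to keep, and tells the decoder which coloring to apply. The tags make the projections nearly injective at an additive cost of $\log J$ bits. It is important that this cost is additive, because a multiplicative cost would change the exponent in Theorem 1.

The vector $C$ is uniform on $[q]^{\Gamma'}$ and independent of $(V,W,\pi,\kappa,Y)$. In particular, $X$ is independent of $Y$. Every encoder therefore satisfies

$$I(U;Y|Z)\le I(U;Y|Z_0),\qquad I(U;X|Z)\ge I(U;X)/J.\tag{3}$$

### B. Proof of Theorem 3

For $\psi:\mathcal X\to[0,\infty)$, define

$$G(\psi)=\mathbb E\Big[F\log\frac F{\bar F}\Big],\qquad F=\mathbb E[\psi(X)|Y,Z_0],\qquad \bar F=\mathbb E[\psi(X)|Z_0].$$

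The functional $G$ is positively homogeneous. By the log-sum inequality, it is also subadditive.

**Lemma 3.** *There is $\delta_0>0$, depending only on $M$ and $b$, with the following property. If the game has value at most $\delta_0$, then every set $\mathcal S\subseteq\mathcal X$ of probability $\mu$ satisfies*

$$G(\mathbf 1_{\mathcal S})\le2\rho\,\mu\log(2/\mu).$$

*Proof.* See Appendix B. ∎

We apply Fact 2 with $\delta=\min\{\delta_0,1/J\}$.

*Games of value at least $1-\delta$.* Let $\sigma$ be an optimal assignment. With $i=\sigma(V)$, take $U=(\kappa(i),A_i)$. Its rate is at most $\log(Jq)\le\log(28bM/\epsilon^2)$.

The decoder outputs $\Phi_{(\sigma(W),\kappa(i))}(A_i)$. This equals $Y$ unless the task is erased, the edge is violated, or $i$ is not linked. Each of these events has probability at most $1/J$. So the error probability satisfies $p_e\le3/J\le\epsilon^2/9$.

The binary entropy of $p_e$ is at most $2\sqrt{p_e}$, so Fano's inequality gives

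$$H(Y|UZ)\le2\sqrt{p_e}+p_em\le\epsilon m.$$

Since $H(Y|Z)=m$, case (a) holds.

*Games of value at most $\delta$.* Let $\psi\ge0$ satisfy $\mathbb E\psi(X)=1$, and put $\mu_t=\Pr[\psi(X)>t]$. The identity $\psi=\int_0^\infty\mathbf 1_{\{\psi>t\}}dt$ writes $\psi$ as a finite nonnegative combination of indicators. Lemma 3 then gives

$$G(\psi)\le2\rho\int_0^\infty\mu_t\log(2/\mu_t)\,dt.$$

Both $\mu_t$ and $(1+t)^{-2}$ are probability densities on $(0,\infty)$. By Gibbs' inequality,

$$\int_0^\infty\mu_t\log\frac1{\mu_t}\,dt\ \le\ 2\int_0^\infty\mu_t\log(1+t)\,dt\ \le\ 2\,\mathbb E[\psi\log(1+\psi)].$$

Jensen's inequality under the pmf $\psi P_X$ gives $\mathbb E[\psi\log(1+1/\psi)]\le1$. Combining these bounds,

$$G(\psi)\le\rho\,\big(4\,\mathbb E[\psi\log\psi]+6\big).$$

Given any encoder, apply this to $\psi=P_{U|X}(u|\cdot)/P_U(u)$ and average over $u\sim P_U$. The result is

$$I(U;Y|Z_0)\le\rho\,\big(4I(U;X)+6\big).$$

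By (3), $L(R)\le(4JR+6)/b$ for every $R$, which implies case (b). ∎

### C. Proof of the lower bound in Theorem 1

Put

$$\epsilon=\frac1{4\Xi},\qquad b=\Big\lfloor\frac{\epsilon^2M^{\beta-1}}{56}\Big\rfloor .$$

If $b<2$, then $M^{\beta-1}=O(\Xi^2)$ and the bound is trivial for small $c_1$. So assume that $b\ge2$.

Choose a rational $p$ between $\theta/(1-2\epsilon)$ and $\theta/(1-3\epsilon)$. Since $3\epsilon<1-\theta$, we have $p<1$. Moreover,

$$R/p\ \ge\ \beta m(1-3\epsilon)\ \ge\ \beta m-1\ \ge\ \log(28bM/\epsilon^2).\tag{4}$$

Take a source from Theorem 3 and use it with probability $p$. With probability $1-p$, output a fixed triple whose input and task symbols are new. This multiplies all rates and relevances by $p$, so the new relevance-rate function is $L_p(r)=pL(r/p)$.

Consider an algorithm as in Definition 1, with rate $R'$. In case (a), inequality (4) gives

$$L_p(R)\ge p(1-\epsilon)m\ge\Delta+p\epsilon m,$$

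so the output has relevance at least $p\epsilon$. In case (b), its relevance is at most

$$L_p(R')\le\frac{112(R'+1)}{b\epsilon^2}.$$

If $R'+1\le p\epsilon^3b/224$, this last quantity is at most $p\epsilon/2$. Evaluating the relevance of the output to constant precision would then separate the two cases in polynomial time. Hence, unless $\mathrm P=\mathrm{NP}$,

$$1+R_{\rm eff}\ \ge\ \frac{p\epsilon^3b}{224}\ \ge\ \frac{\theta\epsilon^5M^{\beta-1}}{224\cdot112}.$$

The claim follows because $\theta\ge1/\Xi$. ∎

The same proof applies to randomized algorithms that succeed with probability $2/3$, provided that $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

**Remark 2.** Many tasks are needed for the exponential growth. Round every $P_{Y|XZ}(y|x,z)$ up to a multiple of $\Delta/(2M)$, and let $U$ list the rounded values for the given $x$. A decoder that renormalizes them has excess log-loss at most $\log(1+\Delta/2)\le\Delta$. Thus $O(|\mathcal Z|M\log(M/\Delta))$ bits always suffice.

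## V. Conclusions

In the multi-task model of [1], a compact representation can be replaced in polynomial time by an almost equally relevant one, whose rate does not depend on the number of inputs or tasks. The cost is exponential. Unless $\mathrm P=\mathrm{NP}$, adding one binary feature at a time already achieves the best exponent.

These are worst-case statements. Since $U=X$ is always available, the hard sources have $\log|\mathcal X|$ at least as large as the rate in question. Their tasks differ in both input distribution and labeling rule, so the converse does not cover sources in which either is common to all tasks. We have not determined the best powers of $\Xi$ in Theorem 1, nor whether its last factor is needed when $M$ and $R/\Delta$ grow together.

## Appendix A: Proof of Lemma 1

We build from $U$ a $K$-valued function of $X$ that distinguishes $P_{XYZ}$ from $\tilde P_n$. The construction is used only in the analysis. We treat the two terms of $\omega(U)$ together, taking either

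$$(T,B_T)=(Z,m)\qquad\text{or}\qquad(T,B_T)=((Y,Z),B).$$

Write $t$ for the value of $T$ at $(y,z)$, and put $\Lambda=2^k\epsilon^{-2}$.

*Step 1: Sampling and lists.* Let $(E_u)_{u\in\mathcal U}$ be independent unit exponential variables, independent of the source. Define

$$\hat u(x)=\arg\min_u\frac{E_u}{P_{U|X}(u|x)},\qquad \mathcal L(y,z)=\{u:\ E_u\le\Lambda P_{U|T}(u|t)\}.$$

For each $x$, the minimizer has law $P_{U|X}(\cdot|x)$, and the minimum is a unit exponential independent of the minimizer. So we may identify $U$ with $\hat u(X)$. Also, $\mathbb E|\mathcal L(y,z)|\le\Lambda$ for each $(y,z)$.

Let $r=P_{U|X}(U|X)/P_{U|T}(U|T)$. Then $\mathbb E\log r=I(U;X|T)$ and $\mathbb E[1/r]\le1$. The variable $\log(r/e)+(\log e)/r$ is nonnegative and has mean at most $I(U;X|T)$. It exceeds $k$ whenever $r>e2^k$. By Markov's inequality,

$$\Pr[U\notin\mathcal L(Y,Z)]=\mathbb E\,e^{-\Lambda/r}\ \le\ \frac{I(U;X|T)}k+e^{-1/(e\epsilon^2)}\ \le\ \frac{I(U;X|T)}k+\epsilon^2.\tag{5}$$

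The last step uses $\ln s\le s/e$.

*Step 2: A loss function.* Let $Q(y|u,z)=(1-\epsilon)P_{Y|UZ}(y|u,z)+\epsilon/M$, and define

$$\ell^\circ(u,y,z)=\begin{cases}-\log Q(y|u,z),&u\in\mathcal L(y,z),\\ B_T,&\text{otherwise.}\end{cases}$$

Then $0\le\ell^\circ\le B$. We also have $\sum_y2^{-\ell^\circ(u,y,z)}\le1$. For $T=Z$, this holds because the list does not depend on $y$. For $T=(Y,Z)$, it holds because $2^{-B}\le Q(y|u,z)$.

Under $\tilde P_n$, the law of $Y$ given $(x,z)$ is $P_{Y|U_nZ}(\cdot|u_n(x),z)$. Gibbs' inequality therefore gives

$$\mathbb E_{\tilde P_n}\,\ell^\circ(\hat u(X),Y,Z)\ \ge\ H(Y|U_nZ).\tag{6}$$

Here and in (7), expectations include the exponential variables. Under $P_{XYZ}$, we use (5) and $-\log(1-\epsilon)\le2\epsilon$ to obtain

$$\mathbb E_{P}\,\ell^\circ(\hat u(X),Y,Z)\ \le\ H(Y|UZ)+2\epsilon+\frac{B_T\,I(U;X|T)}k+\epsilon^2B.\tag{7}$$

*Step 3: Binning.* Let $h:\mathcal U\to[K]$ be an independent uniformly random map. If $\mathcal L(y,z)$ contains exactly one $u$ with $h(u)=j$, put $\ell(j,y,z)=\ell^\circ(u,y,z)$. Otherwise put $\ell(j,y,z)=B_T$.

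For fixed $(x,y,z)$, we have $\ell(h(\hat u(x)),y,z)=\ell^\circ(\hat u(x),y,z)$ unless some element of the list other than $\hat u(x)$ falls in the same bin. This has probability at most $\Lambda/K\le\epsilon^2$. Replacing $\ell^\circ$ by $\ell$ thus changes each of (6) and (7) by at most $\epsilon^2B$.

Define the random array

$$d(j,y,z)=\sum_{x:\,h(\hat u(x))=j}D_n(x,y,z).$$

By (2), $2\epsilon+3\epsilon^2B\le5\epsilon m$. Hence

$$H(Y|U_nZ)-H(Y|UZ)\ \le\ \frac{B_T\,I(U;X|T)}k+5\epsilon m-\mathbb E\sum_{j,y,z}d(j,y,z)\,\ell(j,y,z).\tag{8}$$

*Step 4: From bins to one bit.* Fix the exponential variables and $h$. The entries of $d$ sum to zero and $0\le\ell\le B$, so

$$\Big|\sum_{j,y,z}d(j,y,z)\,\ell(j,y,z)\Big|\le\frac B2\sum_{j,y,z}|d(j,y,z)|.$$

Let $s_1,\dots,s_K$ be independent uniform signs. Khintchine's inequality [21] states that $\mathbb E|\sum_js_ja_j|\ge\|a\|_2/\sqrt2$, which is at least $\|a\|_1/\sqrt{2K}$. Taking $g(x)=s_{h(\hat u(x))}$ in the definition of $\|D_n\|$ and averaging over the signs, we get

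$$\sum_{j,y,z}|d(j,y,z)|\le\sqrt{2K}\,\|D_n\|.$$

So the last term of (8) is at most $B\sqrt{K/2}\,\|D_n\|$ in absolute value. Choosing the better $T$ proves the lemma. ∎

## Appendix B: Proof of Lemma 3

We first recall some standard notions [22]. A function $\varphi$ on $[q]^n$, with the uniform measure, has an orthogonal Efron–Stein decomposition $\varphi=\sum_{S\subseteq[n]}\varphi^S$. Its low-degree influences are

$$\mathrm{Inf}_j^{\le d}(\varphi)=\sum_{S\ni j,\ |S|\le d}\mathbb E[(\varphi^S)^2].$$

They are convex in $\varphi$, and they do not increase when coordinates are averaged out. If $0\le\varphi\le1$, each is at most $1$ and their sum is at most $d$.

The noise stability is $\mathrm{Stab}_\rho(\varphi)=\mathbb E[\varphi(C)\varphi(C')]$. Here $C$ is uniform, and $C'$ is obtained by independently keeping each coordinate with probability $\rho$ and resampling it otherwise.

**Fact 3 (Mossel, O'Donnell and Oleszkiewicz [16]; see also [15]).** *For $q\ge2$, $\rho\in(0,1)$ and $\xi>0$, there are $d$ and $\tau>0$, independent of $n$, with the following property. If $\varphi:[q]^n\to[0,1]$ has mean $\nu$ and $\mathrm{Inf}_j^{\le d}(\varphi)\le\tau$ for all $j$, then $\mathrm{Stab}_\rho(\varphi)$ exceeds by at most $\xi$ the probability that two $\rho$-correlated standard Gaussians both lie in a given half-line of measure $\nu$.*

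By Gaussian hypercontractivity [22], that probability is at most $\nu^{2/(1+\rho)}\le\nu^{2-2\rho}$.

Put $\mu_0=2^{-m/\rho}$ and $\xi=(\rho\mu_0/2)^2$. Take $d,\tau$ from Fact 3, and set

$$\delta_0=\frac{\rho\mu_0\tau^2}{4d}.$$

These constants depend only on $M$ and $b$. Let $\psi=\mathbf 1_{\mathcal S}$, with $F$ and $\bar F$ as in Section IV-B.

*Step 1: Small sets.* The label is uniform and independent of $Z_0$, so $F\le M\bar F$ and $G(\psi)\le m\mu$. If $\mu\le\mu_0$, this is at most $\rho\mu\log(1/\mu)$, and the lemma holds. Assume from now on that $\mu>\mu_0$.

*Step 2: Few vertices have an influential coordinate.* Define

$$\varphi_w(c)=\mathbb E[\psi(X)\,|\,W=w,C=c],\qquad \mu_w=\mathbb E\varphi_w(C).$$

Call $w$ *bad* if $\mathrm{Inf}_{j_w}^{\le d}(\varphi_w)>\tau$ for some $j_w\in\Gamma'$. We claim that

$$\Pr[W\text{ is bad}]\le\rho\mu_0.\tag{9}$$

Let $\psi_{v,\kappa,\pi}$ be obtained from $\psi(v,\kappa,\cdot)$ by averaging out the coordinates that are not linked, and renaming each linked coordinate $i$ as $\pi'(i)$. The renaming is injective, and $\varphi_w=\mathbb E[\psi_{V,\kappa,\pi}\,|\,W=w]$.

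For bad $w$, convexity shows that $\mathrm{Inf}_{j_w}^{\le d}(\psi_{V,\kappa,\pi})$ has conditional mean greater than $\tau$. It is therefore at least $\tau/2$ with conditional probability at least $\tau/2$. On that event, $j_w=\pi'(i)$ for some $i$ in the set

$$\mathcal I(V,\kappa)=\{i:\ \mathrm{Inf}_i^{\le d}(\psi(V,\kappa,\cdot))\ge\tau/2\}.$$

This set has at most $2d/\tau$ elements, and it does not depend on $W$ or $\pi$.

Now assign to each bad $w$ the $\Gamma$-component of $j_w$. For each $v$, draw a uniform $\kappa$ and assign to $v$ a uniform element of $\mathcal I(v,\kappa)$, if there is one. Complete the assignment arbitrarily. Its expected value is at least $\Pr[W\text{ is bad}]\,\tau^2/(4d)$. The game has value at most $\delta_0$, so (9) follows.

*Step 3: Noise stability.* The Markov chain $X-(W,C)-(Y,\Phi)$ gives $F=\mathbb E[\varphi_W(C)\,|\,Y,Z_0]$. Let $C'$ be a conditionally independent copy of $C$ given $(Y,Z_0)$.

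Conditionally on $(W,Y)$, the pairs $(C_j,C_j')$ are independent. The law of each pair is invariant under permutations of $[q]$, and

$$\Pr[C_j=C_j']=\frac1b=\rho+\frac{1-\rho}q .$$

So $(C,C')$ is the pair in the definition of noise stability, and $\mathbb E[F^2|W=w]=\mathrm{Stab}_\rho(\varphi_w)$.

*Step 4: Relevance.* Put $G_w=\mathbb E[F\log(F/\mu_w)\,|\,W=w]$, with $G_w=0$ if $\mu_w=0$. By Jensen's inequality,

$$\mathbb E\,G_W-G(\psi)=\mathbb E[\bar F\log(\bar F/\mu_W)]\ge0.$$

Since $F\le1$, every $w$ satisfies $G_w\le\mu_w\log(1/\mu_w)\le1$.

If $w$ is not bad, we apply Jensen's inequality under the density $F/\mu_w$, and then Fact 3:

$$G_w\ \le\ \mu_w\log\frac{\mathrm{Stab}_\rho(\varphi_w)}{\mu_w^2}\ \le\ \mu_w\log\Big(\mu_w^{-2\rho}+\frac\xi{\mu_w^2}\Big)\ \le\ 2\rho\mu_w\log\frac1{\mu_w}+2\sqrt\xi .$$

The last step uses $\mu_w^{-2\rho}\ge1$ and $\log(1+s^2)\le2s$ for $s\ge0$.

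Finally, we average over $w$. By the concavity of $s\log(1/s)$, by (9), and because $\mu>\mu_0$,

$$G(\psi)\ \le\ 2\rho\mu\log\frac1\mu+2\sqrt\xi+\rho\mu_0\ =\ 2\rho\mu\log\frac1\mu+2\rho\mu_0\ \le\ 2\rho\mu\log\frac2\mu. \qquad ∎$$
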